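\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ea}{\mathbf{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cov}{cov}

\begin{document}
\begin{frontmatter}
\title{Approximate invariances of random field paths: the cost of dimension for additivity and low-order interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A centred second-order random field on a product of $d$ sets has an additive modification exactly when its covariance kernel is argumentwise additive. We determine how stable this equivalence is.
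If the unit ball of the reproducing kernel Hilbert space is uniformly within $w$ of the additive functions, then the field is within $2\sqrt d\,w$ of an additive field, in root mean square at every point.
When the $d\ge 2$ sets are infinite, no factor below $2\sqrt d-2/\sqrt d$ is valid. For interactions up to a fixed order $r$, the optimal factor is then of order $d^{\,r-1/2}$.
We also construct a smooth kernel at uniform distance about $2/d$ from the additive squared exponential kernel of unit variance and short lengthscale. For a suitable distribution of dependent inputs, additive functions explain an arbitrarily small part of its variance.
These bounds quantify the loss caused by imposing additivity in Gaussian process regression.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In Gaussian process regression, structural knowledge about a function of many variables is usually encoded in the covariance kernel. Additivity is a basic instance, both in nonparametric statistics \cite{stone} and in kriging \cite{dgr}.
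Ginsbourger, Roustant and Durrande \cite{grd,grd2} proved that a centred second-order field is invariant under a combination of composition operators, up to a modification, if and only if its kernel is argumentwise invariant. This covers symmetries under finite groups, additivity and sparse ANOVA decompositions.
Later work treats ANOVA projections of kernels \cite{kanova}, distributional differential equations \cite{hnr} and images of fields under closed operators \cite{ms}.

\medskip

These results concern exact identities. Yet \cite{grd} closes with the observation that an invariant model can be useful when the invariance holds only approximately. It is thus natural to ask how far the equivalence extends: does an almost invariant kernel produce an almost invariant field, and how does the answer depend on the number $d$ of variables?

Two things could be said about additivity before the present work. First, the variance computation of \cite{grd} can be made quantitative, at the price of a factor $2d$ (see Section~\ref{sec:defects}). Second, some growth in $d$ is unavoidable.
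For scalar set functions, the theorem of Kalton and Roberts \cite{kr} gives stability with a dimension-free constant (see \cite{hk} for a recent bound), but its Hilbert-valued analogue fails \cite{kochanek}.
The closest earlier work is that of Kalton and Pe{\l}czy\'nski \cite{kp}. They showed that some Hilbert-valued operator on the annihilator of the Rademacher functions in $L^1$ has no bounded extension to $L^1$. In our terms (Remark~\ref{rem:ext}), the best factor is unbounded in $d$. We are not aware of an earlier determination of its growth on general product sets.

\medskip

We compare three numbers. Let $\delta$ be the largest uniform distance from a section $k(\cdot,y)$ to the invariant functions, and let $w$ be the same quantity for the unit ball of the reproducing kernel Hilbert space (RKHS). Let $s$ be the distance from the field to the invariant fields, in root mean square at the worst point.
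For additivity we prove, with no Gaussian or regularity assumption, that
\[
s\le 2\sqrt d\;w\qquad\text{and}\qquad s^2\le 4d\,\delta .
\]
When each of the $d\ge2$ variables takes infinitely many values, the first constant is optimal up to an additive error $2/\sqrt d$, and the second cannot be lowered below $2(d-1)^2/d$. Moreover, no linear operator on paths chosen independently of the kernel achieves a factor below $2(d-1)$ in the first inequality. So the improvement from $d$ to $\sqrt d$ is out of reach of the method of \cite{grd}.
On the same domains, allowing interactions up to a fixed order $r$ changes the optimal ratio $s/w$ to the order $d^{\,r-1/2}$. For finite group actions, by contrast, the ratio never exceeds $\sqrt2$.

\medskip

Section~\ref{sec:upper} introduces the three defects and proves the upper bound for additivity. Section~\ref{sec:lower} constructs the nearly extremal fields and treats sparse interactions. Section~\ref{sec:gpr} draws consequences for prediction and exhibits the instability next to standard additive kernels. Section~\ref{sec:end} discusses what remains open.

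\section{Approximate invariance under combinations of composition operators}
\label{sec:upper}

\subsection{Motivations}

A \emph{combination of composition operators} on a set $D$ is a map $T(f)=\sum_{j=1}^q\alpha_j\,f\circ v_j$ on $\R^D$, with $\alpha_j\in\R$ and $v_j:D\to D$. Throughout, $T$ is such a map with $T^2=T$, and
\[
V=\{f\in\R^D:\ T(f)=f\}.
\]
Then $V$ is closed under pointwise convergence, and for any field $A$ all the paths of $T(A)$ lie in $V$.

Averaging over a finite group is one example. For another, let $D=D_1\times\dots\times D_d$ and fix $a\in D$. For $J\subset[d]=\{1,\dots,d\}$, let $x^J$ be the point that agrees with $x$ on $J$ and with $a$ elsewhere. The operator
\begin{equation}\label{eq:T}
T(f)(x)=\sum_{i=1}^d f(x^{\{i\}})-(d-1)f(a)
\end{equation}
of \cite[Remark~3]{grd} is idempotent. Its fixed points are the \emph{additive} functions $\sum_i f_i(x_i)$.

Let $Z$ be a centred second-order field on $D$, with kernel $k$ and RKHS $\mathcal H$. The results of \cite[Propositions~3 and~7]{grd} relate three properties: invariance of the sections $k(\cdot,y)$, of the elements of $\mathcal H$, and of the field itself. We attach a number to each.

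\subsection{Three defects of invariance}
\label{sec:defects}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\mathbb P)$, and $\mathcal L(Z)$ for the closed span of the $Z_x$. Expectations over auxiliary random choices, unrelated to the field, are denoted by $\Ea$. For $f\in\R^D$, put $\dist(f,V)=\inf_{v\in V}\|f-v\|_\infty\in[0,\infty]$.

\begin{definition}
The \emph{argumentwise}, \emph{weak} and \emph{strong defects} are
\begin{gather*}
\delta(k)=\sup_{y\in D}\dist(k(\cdot,y),V),\qquad
w(k)=\sup_{\|h\|_{\mathcal H}\le1}\dist(h,V),\\
s(k)=\inf_A\ \sup_{x\in D}\|Z_x-A_x\|,
\end{gather*}
where $A$ ranges over the centred second-order fields, on the same probability space as $Z$, with all their paths in $V$.
\end{definition}

A \emph{contrast} is a functional $\mu(f)=\sum_x\mu_xf(x)$, with finitely many nonzero weights, that vanishes on $V$. Its norm is $|\mu|=\sum_x|\mu_x|$.
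For a finitely supported probability measure $\nu$ on $D$, let
\[
s_\nu^2(k)=\mathbb E\Big[\min_{v\in V}\int (Z_x-v(x))^2\,\mathrm d\nu(x)\Big].
\]
This is the variance that invariant functions leave unexplained when the inputs have law $\nu$. It is the expectation of a quadratic form in finitely many $Z_x$, so it depends only on $k$, and linearly.

The next proposition gives dual formulae. The duality behind (i) is classical in approximation by sums of univariate functions \cite{ds,ismailov}, and (ii) is a minimax argument.

\begin{proposition}\label{prop:dual}
\begin{itemize}
\item[(i)] The weak defect is the following supremum over contrasts:
\[
w(k)^2=\sup_{|\mu|\le1}\|\mu(Z)\|^2=\sup_{|\mu|\le1}\sum_{x,y}\mu_x\mu_y\,k(x,y).
\]
In particular, $w(k)^2\le\delta(k)$ and $w(k)\le s(k)$.
\item[(ii)] We have $s(k)=\sup_\nu s_\nu(k)$, so $s(k)$ depends only on the kernel. If it is finite, it is attained by a field with $A_x\in\mathcal L(Z)$ for all $x$.
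\end{itemize}
\end{proposition}

\begin{proof}
(i) Clearly $|\mu(f)|\le\dist(f,V)$ when $|\mu|\le1$. Suppose that $\dist(f,V)>\rho\ge0$. Then $f$ lies outside $V+[-\rho,\rho]^D$, which is convex and closed in the product topology. The Hahn--Banach theorem gives a contrast with $\mu(f)>\rho|\mu|$. Hence $\dist(f,V)=\sup_{|\mu|\le1}|\mu(f)|$.
Taking the supremum over the unit ball of $\mathcal H$ gives the formula. The two inequalities follow from $\|\mu(Z)\|^2=\sum_y\mu_y\,\mu(k(\cdot,y))$ and from $\mu(Z)=\mu(Z-A)$.

(ii) The inequality $s_\nu\le s$ is immediate. Suppose that $\rho=\sup_\nu s_\nu$ is finite. Let $\mathcal A$ be the vector space of finite sums $\sum_j\zeta_jv_j$, with $\zeta_j\in\mathcal L(Z)$ and $v_j\in V$. On the support of $\nu$, the $L^2(\nu)$ projection of $Z$ onto $V$ agrees with an element of $\mathcal A$.

Fix a nonempty finite set $E\subset D$ and $\eta\in(0,1]$. The set
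\[
O=\big\{t\in\R^E:\ \exists A\in\mathcal A\ \ \forall x\in E,\ \ t_x>\|Z_x-A_x\|^2\big\}
\]
is open, convex and stable under increasing coordinates. If it missed the constant vector $\rho^2+\eta$, a separating functional could be normalised to a probability measure $\nu$ on $E$. This measure would satisfy $s_\nu^2\ge\rho^2+\eta$, which is impossible. So some $A^{E,\eta}\in\mathcal A$ satisfies $\|Z_x-A^{E,\eta}_x\|^2<\rho^2+\eta$ on $E$.

Let $E$ increase and $\eta$ decrease to $0$. For each $x$, the net $A^{E,\eta}_x$ is eventually bounded. It therefore has a weak limit $A_x\in\mathcal L(Z)$ along an ultrafilter refining the order filter, the same for all $x$. Then $\|Z_x-A_x\|\le\rho$, and $A_x=T(A)_x$ in $L^2(\mathbb P)$. The modification $T(A)$ has all its paths in $V$.
\end{proof}

\begin{definition}
The \emph{stability constant} $K(V)$ is the least $K$ such that $s(k)\le K\,w(k)$ for every covariance kernel $k$ on $D$ with $w(k)<\infty$.
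\end{definition}

The functional $f\mapsto f(x)-T(f)(x)$ is a contrast. For the operator \eqref{eq:T} its norm is at most $2d$. So the choice $A=T(Z)$, which is the one underlying \cite{grd}, gives $K(V)\le2d$ for additivity.

\begin{remark}\label{rem:ext}
The linear extensions of $\mu\mapsto\mu(Z)$ from the contrasts to all finitely supported weights correspond to the fields $Z-A$ with $A$ invariant. Thus $K(V)$ is also the best constant for extending Hilbert-valued operators from the contrasts to $\ell^1(D)$. This is the link with \cite{kp}. For additivity, the contrasts are the finitely supported signed measures whose $d$ marginals vanish.
\end{remark}

\begin{example}[Finite group actions]
Let $V$ consist of the functions invariant under a finite group. Draw $X$ from $\nu$, and let $X'$ be a conditionally independent copy of $X$ given its orbit. Since $f\mapsto f(X)-f(X')$ is a contrast of norm at most $2$,
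\[
s_\nu^2=\tfrac12\,\Ea\|Z_X-Z_{X'}\|^2\le2w^2 .
\]
Hence $K(V)\le\sqrt2$ for every action. White noise on a single orbit of $m\ge2$ points has $w^2=1/2$ and $s^2\ge1-1/m$. So $\sqrt2$ is the best universal constant.
\end{example}

\subsection{Kernels of random fields with almost additive paths}

The proof below compares a sample from $\nu$ with a second sample that has the same coordinates, rearranged along a Latin square. Such pairs are known in sensitivity analysis as replicated designs \cite{tp}.

\begin{proposition}\label{prop:upper}
Let $V$ be the space of additive functions on a product of $d\ge1$ nonempty sets. Every covariance kernel satisfies
\[
s(k)\le2\sqrt d\;w(k),\qquad\text{and hence}\qquad s(k)^2\le4d\,\delta(k).
\]
\end{proposition}

\begin{proof}
Fix $\nu$. On its support, let $R$ be the pathwise residual of $Z$ after orthogonal projection onto $V$ in $L^2(\nu)$. The indicator of $\{x:x_i=t\}$ belongs to $V$. So, for $X$ of law $\nu$,
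\begin{equation}\label{eq:orth}
\Ea[R_X\mid X_i]=0\quad(1\le i\le d),\qquad
\Ea\langle R_X,Z_X\rangle=\Ea\|R_X\|^2=s_\nu^2 .
\end{equation}
Draw $X^1,\dots,X^d$ independently from $\nu$. Define $Y^1,\dots,Y^d\in D$ by $Y^l_i=X^{i+l}_i$, with upper indices taken modulo $d$. For each $i$, the two samples have the same $i$-th coordinates up to order. Therefore
\[
\mu(f)=\sum_{j=1}^df(X^j)-\sum_{l=1}^df(Y^l)
\]
is a contrast, and $|\mu|\le2d$.

Put $U=\sum_jR_{X^j}$. Independence and \eqref{eq:orth} give
\[
\Ea\|U\|^2=d\,s_\nu^2,\qquad \Ea\langle U,Z_{X^j}\rangle=s_\nu^2\quad(1\le j\le d).
\]
The point $Y^l$ uses exactly one coordinate of $X^j$. Conditioning on this coordinate and on the other $d-1$ sample points, \eqref{eq:orth} gives $\Ea\langle R_{X^j},Z_{Y^l}\rangle=0$ for all $j$ and $l$. Consequently
\[
d\,s_\nu^2=\Ea\langle U,\mu(Z)\rangle\le\sqrt d\,s_\nu\cdot2d\,w(k).
\]
Thus $s_\nu\le2\sqrt d\,w(k)$, and Proposition~\ref{prop:dual} concludes the proof.
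\end{proof}

\begin{remark}[Independent inputs]\label{rem:indep}
If $\nu$ is a product measure, a standard four-point test removes the dimension altogether: $s_\nu^2\le8w^2$.
Draw $X,X'$ from $\nu$ and a uniform subset $S$ of $[d]$, all independent. Let $Y,Y'$ be obtained from $X,X'$ by exchanging their coordinates in $S$, and put $\mu(f)=f(X)+f(X')-f(Y)-f(Y')$.
If $f=\sum_If^{(I)}$ is the orthogonal ANOVA decomposition \cite{es}, then
\[
\Ea\,\mu(f)^2=4\sum_I\|f^{(I)}\|^2_{L^2(\nu)}\,\mathbf P(I\text{ meets }S\text{ and }S^c)\ge2\sum_{|I|\ge2}\|f^{(I)}\|^2_{L^2(\nu)}.
\]
Applied to the paths of $Z$, this gives $2s_\nu^2\le16w^2$. Any growth in $d$ must therefore come from dependent inputs.
\end{remark}

\section{Optimality. Extension to sparse interactions}
\label{sec:lower}

In all lower bounds the sets $D_i$ are infinite, and we identify $n$ points of each of them with $[n]$.

\subsection{A detour through designs with few coincidences}

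A \emph{cell} is a pair $(i,t)$ with $t\in D_i$. We view a point $x\in D$ as the set of its $d$ cells $(i,x_i)$. Thus
\[
m_c(x)=|x\cap c|
\]
counts the coordinates in which $x$ and $c$ agree. We need designs that are much larger than the dimension of the model, although any few of their points hardly overlap. They are produced by the deletion method, as in the construction of hypergraphs without short cycles \cite{eh}.

\begin{lemma}\label{lem:design}
Let $1\le r<d<N$ and $L\ge1$ be integers. For all large $n$ there is a set $C\subset[n]^d$, with $|C|\ge Ln^r$, such that:
\begin{itemize}
\item[(a)] $m_c(c')\le r$ for distinct $c,c'\in C$;
\item[(b)] for every $C'\subset C$ with $|C'|\le N$, there are pairwise disjoint sets of cells $P_c\subset c$ $(c\in C')$, each of size $d-r$;
\item[(c)] $\sum_{c\in C}(m_c(x)-r)_+\le d$ for every $x\in D$.
\end{itemize}
\end{lemma}

\begin{proof}
Draw $M=2Ln^r$ points independently and uniformly from $[n]^d$. Call a set of $t\le N$ indices \emph{bad} if the corresponding points cover fewer than $(d-r)t$ cells.
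Reveal the $dt$ cells of these points one at a time. For a bad set, at least $rt+1$ of them repeat an earlier cell, and each repetition has conditional probability at most $t/n$. So the expected number of bad sets is at most
\[
\sum_{t\le N}M^t\,2^{dt}(t/n)^{rt+1}=O(1/n).
\]
The expected number of pairs that agree in more than $r$ coordinates is at most $M^22^dn^{-r-1}=O(n^{r-1})$.

Choose an outcome with $O(n^{r-1})$ such sets and pairs in total, and delete one index from each. For large $n$, at least $Ln^r$ points remain. They satisfy (a), so they are distinct. Moreover, any $t\le N$ of them cover at least $(d-r)t$ cells. Hall's marriage theorem, applied to $d-r$ copies of each point of $C'$, now gives (b).

For $x\in D$ and $|C'|\le N$, counting the covered cells inside and outside $x$ gives
\[
(d-r)|C'|\le d+\sum_{c\in C'}(d-m_c(x)),\quad\text{that is,}\quad\sum_{c\in C'}(m_c(x)-r)\le d .
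\]
Since $N\ge d+1$, there cannot be $d+1$ points $c$ with $m_c(x)>r$. Taking for $C'$ the set of all such points proves (c).
\end{proof}

\subsection{Nearly extremal fields for additivity}

We apply a mild nonlinearity to each coordinate of the additive feature map $x\mapsto(m_c(x))_{c\in C}$. The idea of a coordinatewise nonlinearity comes from the twisted Hilbert space of Kalton and Peck \cite{kpeck}. Here the polynomial growth in $d$ is produced by the design.

\begin{proposition}\label{prop:lower}
Let $V$ be the space of additive functions on a product of $d\ge2$ infinite sets. For every $\varepsilon>0$ there is a covariance kernel of finite rank such that
\[
s(k)\ge d-1-\varepsilon,\qquad w(k)\le\tfrac12\sqrt d+\varepsilon,\qquad\delta(k)\le\tfrac12d .
\]
\end{proposition}

\begin{proof}
Take $C$ from Lemma~\ref{lem:design} with $r=1$, and independent standard Gaussian variables $\xi_c$. Define
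\begin{equation}\label{eq:field}
g_c(x)=(m_c(x)-1)_+,\qquad Z_x=\sum_{c\in C}\xi_c\,g_c(x).
\end{equation}
The kernel is $k(x,y)=\sum_cg_c(x)g_c(y)$. By (c), $\sum_cg_c(x)\le d$ for all $x$.

\smallskip
\noindent\emph{Strong defect.}
By (a), $Z_c=(d-1)\xi_c$ for $c\in C$. The restrictions to $C$ of the additive functions form a space of dimension at most $dn$. For $\nu$ uniform on $C$, it follows that
\[
s_\nu^2\ge(d-1)^2\big(1-dn/|C|\big)\ge(d-1)^2(1-d/L).
\]
This gives the first bound when $L$ is large.

\smallskip
\noindent\emph{A local decomposition.}
Let $C'\subset C$ with $|C'|\le N$, and take the sets $P_c$ given by (b). The functions $p_c(x)=|x\cap P_c|$ are additive. Since the $P_c$ are disjoint, $\sum_{c\in C'}p_c(x)\le d$.
Put $\eta_c(x)=1$ if $x$ meets $P_c$ and does not contain the single cell of $c\setminus P_c$, and put $\eta_c(x)=0$ otherwise. Checking the cases $p_c(x)=0$ and $p_c(x)\ge1$ gives
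\begin{equation}\label{eq:local}
g_c=p_c-\eta_c,\qquad\eta_c\in\{0,1\},\qquad\eta_c\le p_c\qquad(c\in C').
\end{equation}

\smallskip
\noindent\emph{Argumentwise defect.}
Fix $y$ and let $C'=\{c:g_c(y)>0\}$, which has at most $d$ elements. By \eqref{eq:local}, $k(\cdot,y)$ differs from an additive function by $\sum_{c\in C'}g_c(y)\eta_c$. This sum takes its values in $[0,d]$, and constants are additive. Hence $\delta(k)\le d/2$.

\smallskip
\noindent\emph{Weak defect.}
The unit ball of $\mathcal H$ consists of the functions $h=\sum_cu_cg_c$ with $\sum_cu_c^2\le1$. Let $C'=\{c:|u_c|\ge N^{-1/2}\}$, so that $|C'|\le N$. The terms outside $C'$ contribute at most $dN^{-1/2}$ at any point. By \eqref{eq:local}, it remains to approximate $e=\sum_{c\in C'}u_c\eta_c$ by an additive function.

Split $C'$ into $C_+$ and $C_-$ according to the sign of $u_c$, and set
\[
\alpha_\pm=\sum_{c\in C_\pm}u_c^2,\qquad p_\pm=\sum_{c\in C_\pm}p_c,\qquad
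v=\frac{\alpha_+p_+-\alpha_-p_-}{2\sqrt d}\in V .
\]
Then $\alpha_++\alpha_-\le1$ and $p_++p_-\le d$. The Cauchy--Schwarz inequality gives $e\le\sqrt{\alpha_+p_+}$, so $2\sqrt d\,e\le\alpha_+d+p_+$. Therefore
\[
2\sqrt d\,(e-v)\le\alpha_+d+(1-\alpha_+)p_++\alpha_-p_-\le\alpha_+d+(1-\alpha_+)(p_++p_-)\le d .
\]
Replacing $u$ by $-u$ gives $2\sqrt d\,(v-e)\le d$. Thus $\dist(h,V)\le\frac12\sqrt d+dN^{-1/2}$, and it suffices to take $N$ large.
\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:lower} together give our main result.

\begin{corollary}\label{cor:main}
For additivity on a product of $d\ge2$ infinite sets,
\[
2\sqrt d-\frac2{\sqrt d}\ \le\ K(V)\ \le\ 2\sqrt d .
\]
The best constant $K'$ in the inequality $s(k)^2\le K'\delta(k)$ lies between $2(d-1)^2/d$ and $4d$.
\end{corollary}

The approximating field in Proposition~\ref{prop:upper} is built from the kernel. This is necessary, as the same design shows. The following statement is in the spirit of known results on minimal projections (see \cite{jp} for two variables).

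\begin{proposition}\label{prop:fixed}
In the setting of Corollary~\ref{cor:main}, let $Q:\R^D\to V$ be linear and let $B<\infty$. Suppose that $\sup_x\|Z_x-Q(Z)_x\|\le B\,w(k)$ for every field $Z=\xi f$, where $f$ is a bounded function and $\xi$ is standard Gaussian. Then $B\ge2(d-1)$.
\end{proposition}

\begin{proof}
The hypothesis says that $\|f-Q(f)\|_\infty\le B\dist(f,V)$ for bounded $f$. With $g_c$ as in \eqref{eq:field}, consider the matrix $G=(Q(g_c)(c'))_{c',c\in C}$. Its rank is at most $dn$.
If $\max_c|u_c|\le1$, then $\|\sum_cu_cg_c\|_\infty\le d$, and so $\|Gu\|_\infty\le(1+B)d$. Every eigenvalue of $G$ thus has modulus at most $(1+B)d$, whence $\operatorname{tr}G\le(1+B)d^2n$.

On the other hand, $g_c=m_c-\one_{\{m_c\ge1\}}$ is within $1/2$ of $V$. So each diagonal entry of $G$ is at least $d-1-B/2$. Dividing the trace by $|C|$ gives $d-1-B/2\le(1+B)d^2/L$, and $L$ is arbitrary.
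\end{proof}

\subsection{Random fields with almost sparse paths}

Let $\cS$ be a family of subsets of $[d]$ that is closed under taking subsets. Let $V_\cS$ be the space of sums, over $I\in\cS$, of functions of $x_I=(x_i)_{i\in I}$. We use the anchored components \cite{ksww}
\[
f_I(x)=\sum_{J\subset I}(-1)^{|I\setminus J|}f(x^J),\qquad\text{which satisfy}\qquad f(x^S)=\sum_{I\subset S}f_I(x).
\]
Each $f_I$ depends only on $x_I$, and $f_I=0$ when $f\in V_\cS$ and $I\notin\cS$. So $f\mapsto\sum_{I\in\cS}f_I$ is an idempotent combination of composition operators whose fixed space is $V_\cS$. Write
\[
r=\max_{I\in\cS}|I|,\qquad\Delta=\max_{1\le i\le d}\#\{I\in\cS:\ i\in I\}.
\]

\begin{proposition}\label{prop:sparse}
If $1\le r<d$ and the sets $D_i$ are infinite, then
\[
2^{-r}\,\frac{|\cS|}{\sqrt d}\ \le\ K(V_\cS)\ \le\ 2^{r+3}r^3\sqrt{\Delta\,|\cS|}.
\]
The upper bound holds for arbitrary nonempty sets $D_i$.
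\end{proposition}

\begin{proof}
\emph{Lower bound.}
Take $C$ from Lemma~\ref{lem:design} with this value of $r$. For $J\subset[d]$, let $q(J)=\#\{I\in\cS:I\subset J\}$. Put $J_c(x)=\{i:x_i=c_i\}$ and
\[
g_c(x)=q(J_c(x))\,\one_{\{m_c(x)>r\}},\qquad Z_x=\sum_{c\in C}\xi_c\,g_c(x).
\]
By (a), $Z_c=|\cS|\,\xi_c$ on $C$. The restriction of $V_\cS$ to $C$ has dimension at most $|\cS|n^r$. Hence $s(k)^2\ge|\cS|^2(1-|\cS|/L)$.

Now let $h=\sum_cu_cg_c$ with $\sum_cu_c^2\le1$, and let $C'=\{c:|u_c|\ge N^{-1/2}\}$. By (c), at most $d$ of the $g_c$ are nonzero at any point. So the terms outside $C'$ contribute at most $d|\cS|N^{-1/2}$.
For $c\in C'$, take $P_c$ from (b), and let $B_c\subset[d]$ be the set of the $r$ coordinates of the cells of $c\setminus P_c$. Define
\[
v_c(x)=q(J_c(x))-q(J_c(x)\cap B_c)=\sum_{I\in\cS,\ I\not\subset B_c}\one_{\{x_I=c_I\}} .
\]
Then $v_c\in V_\cS$, and
\[
g_c(x)-v_c(x)=q(J_c(x)\cap B_c)-q(J_c(x))\,\one_{\{m_c(x)\le r\}} .
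\]
Both terms on the right lie in $[0,2^r]$. They are equal when $J_c(x)\subset B_c$, that is, when $x$ misses $P_c$. A point meets at most $d$ of the disjoint sets $P_c$. So the Cauchy--Schwarz inequality gives $|\sum_{c\in C'}u_c(g_c-v_c)|\le2^r\sqrt d$.
Thus $w(k)\le2^r\sqrt d+d|\cS|N^{-1/2}$. Letting $L$ and $N$ tend to infinity proves the lower bound.

\smallskip
\noindent\emph{Upper bound, first step: extracting disjoint interactions.}
Let $\cM$ be a nonempty family of pairwise disjoint nonempty members of $\cS$, with union $W$. Put $b=2^{r+1}r^2$. We claim that there are weights $(\beta_S)_{S\subset W}$, with $\sum_S|\beta_S|\le b$, such that the operator $T_\cM(f)(x)=\sum_S\beta_Sf(x^S)$ satisfies
\begin{equation}\label{eq:extract}
T_\cM(v)=\sum_{I\in\cM}v_I\qquad(v\in V_\cS).
\end{equation}
Consider the functions of $S\subset W$ of the form $F(S)=\sum_{I\subset S,\,|I|\le r}F_I$ with real coefficients $F_I$. They include $S\mapsto v(x^S)$, for which $F_I=v_I(x)$. By the Hahn--Banach theorem, it suffices to prove that $|\sum_{I\in\cM}F_I|\le b\max_S|F(S)|$.

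Fix $t\in[0,1]$ and a sign $\sigma$. Choose subsets $S_I\subset I$, independently for $I\in\cM$, as follows. Each of the $2^{|I|-1}$ sets $J\subset I$ with $(-1)^{|I\setminus J|}=\sigma$ receives mass $2^{1-r}t$, and the remaining mass is added to $\emptyset$. Let $\pi_\sigma(t)=\Ea F(\bigcup_IS_I)$.
A set of size at most $r$ meets at most $r$ members of $\cM$, so $\pi_\sigma$ is a polynomial of degree at most $r$. Differentiating the product measure at $t=0$ gives
\[
\pi_+'(0)-\pi_-'(0)=2^{1-r}\sum_{I\in\cM}\sum_{J\subset I}(-1)^{|I\setminus J|}F(J)=2^{1-r}\sum_{I\in\cM}F_I .
\]
Markov's inequality \cite{be} states that $|\pi'(0)|\le2r^2\max_{[0,1]}|\pi|$ for polynomials of degree at most $r$. Since $|\pi_\sigma|\le\max_S|F(S)|$ on $[0,1]$, the claim follows.

\smallskip
\noindent\emph{Upper bound, second step: reduction to additivity.}
Assume that $w(k)<\infty$. View $T_\cM(Z)$ as a field of the $|\cM|$ block variables $x_I$, $I\in\cM$. Let $\mu$ be a contrast for additivity in these variables. By \eqref{eq:extract}, $f\mapsto\mu(T_\cM(f))$ is a contrast for $V_\cS$, of norm at most $b|\mu|$. So the weak defect of $T_\cM(Z)$ for block additivity is at most $b\,w(k)$.
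Propositions~\ref{prop:dual} and~\ref{prop:upper} yield a field $A^\cM$, with paths in $V_\cS$, such that
\[
\sup_x\|T_\cM(Z)_x-A^\cM_x\|\le2b\sqrt{|\cM|}\;w(k).
\]

Each nonempty member of $\cS$ meets at most $r(\Delta-1)$ others. Greedy colouring therefore partitions the nonempty members of $\cS$ into $\chi\le r\Delta$ families $\cM$ as above. By \eqref{eq:extract}, for each $x$ the functional
\[
f\mapsto f(x)-f(a)-\sum_\cM T_\cM(f)(x)
\]
is a contrast, of norm at most $2+\chi b$. Approximating $Z$ by $Z_a+\sum_\cM A^\cM$, we obtain
\[
s(k)\le\Big(2+\chi b+2b\sum_\cM\sqrt{|\cM|}\Big)w(k)\le4b\sqrt{\chi|\cS|}\;w(k).
\]
The last step uses $2\le\chi b$, $\chi\le|\cS|$ and the Cauchy--Schwarz inequality. The bound $\chi\le r\Delta$ finishes the proof.
\end{proof}

\begin{corollary}
Fix $r\ge1$, and let $\cS$ consist of all subsets of $[d]$ of size at most $r$. On a product of $d>r$ infinite sets, $K(V_\cS)$ is of order $d^{\,r-1/2}$, with constants that depend only on $r$.
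\end{corollary}

\begin{proof}
Here $\binom dr\le|\cS|\le(d+1)^r$ and $\Delta\le d^{\,r-1}$.
\end{proof}

\begin{example}[Pairwise interactions along a graph]
Let $\cS$ consist of the empty set, the vertices and the edges of a graph on $[d]$, with $d\ge3$, in which every vertex has degree $\ell\ge1$. Then $|\cS|=1+d+d\ell/2$ and $\Delta=\ell+1$. On infinite factors, $K(V_\cS)$ is therefore of order $\ell\sqrt d$, with absolute constants.
\end{example}

\section{Applications in Gaussian process regression}
\label{sec:gpr}

\subsection{Prediction with almost invariant kernels}

Suppose that $Z$ is observed on a finite design $E\subset D$. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb P)$ onto the span of the observations. The kriging predictor is $\Pi Z_x$, and the kriging variance is $\sigma_E^2(x)=\|Z_x-\Pi Z_x\|^2$. For a Gaussian field these are the conditional mean and variance.

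When $k$ is argumentwise invariant, the kriging predictor is invariant too \cite[Proposition~8]{grd}, so imposing the invariance costs nothing. In general, the worst cost over all designs is exactly $s(k)^2$. By an \emph{invariant predictor} we mean a field $\widehat Z$ with paths in $V$ whose values are measurable functions of the observations.

\begin{proposition}\label{prop:gpr}
For every centred second-order field,
\[
\sup_E\ \inf_{\widehat Z}\ \sup_{x\in D}\Big(\mathbb E\big[(Z_x-\widehat Z_x)^2\big]-\sigma_E^2(x)\Big)=s(k)^2 ,
\]
where the infimum is over invariant predictors. It may be restricted to linear ones. In particular, for every design there is a linear additive predictor whose mean squared error exceeds the kriging variance by at most $4d\,\delta(k)$ at every point.
\end{proposition}

\begin{proof}
Suppose that $s(k)<\infty$, and let $A$ attain it. Let $(\zeta_j)$ be an orthonormal basis of the span of the observations, and put $\widehat Z_x=\Pi A_x=\sum_j\langle\zeta_j,A_x\rangle\zeta_j$.
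Each function $x\mapsto\langle\zeta_j,A_x\rangle$ is fixed by $T$, so $\widehat Z$ is a linear invariant predictor. By orthogonality,
\[
\|Z_x-\widehat Z_x\|^2=\sigma_E^2(x)+\|\Pi(Z_x-A_x)\|^2\le\sigma_E^2(x)+s(k)^2 .
\]
Conversely, given $\nu$, take its support as the design $E$. Then $\sigma_E$ vanishes on $E$, while the mean squared error of any invariant predictor has $\nu$-average at least $s_\nu^2$. Proposition~\ref{prop:dual}(ii) gives the equality, and Proposition~\ref{prop:upper} gives the last assertion.
\end{proof}

\subsection{Illustration on smooth kernels}

Let $D=[0,1]^d$, and place the $n$ levels of the design at the nodes $1/n,\dots,1$. For each node $t$, take a function $\varphi_t:[0,1]\to[0,1]$ with $\varphi_t(t)=1$, the supports of these functions being disjoint.
The \emph{rounding} $\tilde x$ of $x\in D$ is a random point with independent coordinates: $\tilde x_i=t$ with probability $\varphi_t(x_i)$, and $\tilde x_i=0$ with the remaining probability. Note that $\tilde c=c$ for $c\in C$.

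\begin{remark}
The map $f\mapsto(x\mapsto\Ea f(\tilde x))$ is a contraction for the uniform norm. It maps $V_\cS$ into itself and leaves the values on $C$ unchanged. Apply it to the fields of Section~\ref{sec:lower}, with smooth $\varphi_t$. This does not increase $w$ or $\delta$, and it preserves $s_\nu$. So the lower bounds of Propositions~\ref{prop:lower} and~\ref{prop:sparse} already hold for $C^\infty$ kernels of finite rank on the cube.
\end{remark}

The instability also occurs next to the additive kernels used in practice. Let $\kappa:\R\to[0,1]$ be a stationary correlation function that tends to $0$ at infinity, such as the squared exponential or a Mat\'ern correlation. Put
\[
k_\theta(x,y)=\frac1d\sum_{i=1}^d\kappa\Big(\frac{x_i-y_i}\theta\Big).
\]
Centred fields with this kernel have unit variance and an additive modification.

\begin{proposition}\label{prop:smooth}
Let $d\ge2$ and $\varepsilon>0$. There is a finite set $C\subset[0,1]^d$ such that, for all sufficiently small $\theta$, some covariance kernel $k$ has the following properties:
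\begin{itemize}
\item[(i)] $\|k-k_\theta\|_\infty\le\frac2{d-1}+\varepsilon$;
\item[(ii)] $k$ is of class $C^m$ whenever $\kappa$ is, for $0\le m\le\infty$;
\item[(iii)] the restriction of $k$ to $C\times C$ is the identity matrix, and for additivity $s_\nu^2(k)\ge1-\varepsilon$, where $\nu$ is uniform on $C$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $C$ from Lemma~\ref{lem:design} with $r=1$, $N=d+1$ and $L\ge d/\varepsilon$. Let $\psi:\R\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in $(-\frac1{2n},\frac1{2n})$. Define the rounding with $\varphi_t(z)=\psi(z-t)\,\kappa((z-t)/\theta)$, and set
\[
\gamma_c(x)=\frac{(m_c(x)-1)_+}{d-1},\qquad\lambda_c(x)=\Ea\,\gamma_c(\tilde x).
\]
Let $A$ be a centred Gaussian field with kernel $d\,k_\theta$. Let the $\xi_c$ be standard Gaussian variables, independent of each other and of $A$. We take for $k$ the kernel of
\[
Z_x=\frac1{\sqrt d}\Big(A_x+\sum_{c\in C}\lambda_c(x)\big(\sqrt d\,\xi_c-A_c\big)\Big).
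\]
Each $\lambda_c$ is a polynomial in the $\varphi_t(x_i)$, which gives (ii). For $c,c'\in C$, property (a) shows that $\lambda_c(c')$ equals $1$ if $c'=c$ and $0$ otherwise. So $Z_c=\xi_c$ on $C$, and $s_\nu^2\ge1-dn/|C|\ge1-\varepsilon$. This is (iii).

For (i), let $\theta\to0$ with $C$ and $\psi$ fixed. Since $\kappa$ vanishes at infinity,
\[
\cov(A_c,A_x)=\sum_{i=1}^d\kappa\Big(\frac{x_i-c_i}\theta\Big)=\Ea\,m_c(\tilde x)+o(1),
\]
uniformly in $x$. Expanding the covariance of $Z$ gives, uniformly in $x$ and $y$,
\[
d\,(k-k_\theta)(x,y)=\Ea\,\Gamma(\tilde x,\tilde y)+o(1).
\]
Here the two roundings are independent, and
\begin{align*}
\Gamma(x,y)={}&\sum_c\gamma_c(x)\big(d\gamma_c(y)-m_c(y)\big)+\sum_c\gamma_c(y)\big(d\gamma_c(x)-m_c(x)\big)\\
&+\sum_{c\ne c'}\gamma_c(x)\gamma_{c'}(y)\,m_c(c').
\end{align*}
The quantity $d\gamma_c-m_c$ vanishes when $m_c=0$ and equals $(m_c-d)/(d-1)$ otherwise. So it lies in $[-1,0]$. By (c), $\sum_c\gamma_c\le\rho$, where $\rho=d/(d-1)\le2$.
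The first two sums therefore lie in $[-\rho,0]$, and by (a) the third lies in $[0,\rho^2]$. Hence $|\Gamma|\le2\rho$, and (i) holds for small $\theta$.
\end{proof}

For instance, take $d=1001$ and a sufficiently short lengthscale. Changing every covariance of the additive squared exponential model by at most $0.0021$ can produce a smooth Gaussian field on which additive modelling fails almost completely. On average over $C$, every additive predictor has mean squared error at least $0.9999$, whatever data it is given. The zero predictor has error $1$.

\begin{corollary}
Let $d\ge2$ and $0<\tau\le2/(d-1)$. Consider the covariance kernels on $[0,1]^d$ that are within uniform distance $\tau$ of $k_\theta$ for some $\theta>0$. Over these kernels, the supremum of the additivity defect $s(k)^2$ lies between $(d-1)\tau/2$ and $4d\tau$.
\end{corollary}

\begin{proof}
Such kernels have $\delta(k)\le\tau$, so Proposition~\ref{prop:upper} gives the upper bound. For the lower bound, take $k$ from Proposition~\ref{prop:smooth} and put $t=\tau/(\frac2{d-1}+\varepsilon)$. The kernel $(1-t)k_\theta+tk$ is within $\tau$ of $k_\theta$. Since $s_\nu^2$ is linear in the kernel, its value there is at least $t(1-\varepsilon)$. Let $\varepsilon\to0$.
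\end{proof}

\section{Concluding remarks and perspectives}
\label{sec:end}

Group invariance, additivity and sparsity obey the same exact criterion in \cite{grd}, but they behave very differently under perturbation. The stability constant is at most $\sqrt2$ for finite groups. On products of infinite sets, it is $2\sqrt d+O(d^{-1/2})$ for additivity and of order $d^{\,r-1/2}$ for interactions up to a fixed order $r$.

\medskip

For modelling, this means that a kernel of bounded variance must in general be known to uniform accuracy $o(1/d)$ before its closeness to an additive kernel certifies an additive predictor for all input distributions. That accuracy is also sufficient. With independent inputs, an accuracy that does not depend on $d$ is enough (Remark~\ref{rem:indep}).

\medskip

Several questions remain. The constant in $s^2\le4d\,\delta$ is determined only up to a factor that tends to $2$. For $r\ge2$, we have proved optimality with respect to $w$, but not with respect to $\delta$. The two bounds of Proposition~\ref{prop:sparse} separate when a few variables take part in many more interactions than the others. Finally, our designs use a number of levels that grows with $d$, and a correspondingly short lengthscale. We have not determined the growth of the constants for a fixed number of levels, or near a kernel of fixed lengthscale.

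\end{document}
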